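# Deception in Repeated Homicidal Chauffeur Games: Zero or Logarithmic Worst-Case Regret in a Classical Parameter Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Homicidal Chauffeur game, an evader can delay capture by concealing its maximum speed, but it discloses a speed as soon as it uses it. We ask what the secret is worth over $N$ encounters from the same initial state, against a pursuer that remembers. The maximum speed is one of $k$ equally spaced values in $[\mu_2,\mu_1]$, where $k=\infty$ stands for the whole interval. The pursuer may use any deterministic policy and is judged by its worst-case regret, the total capture time minus $N$ times the full information value. With unit pursuer speed and turn radius, we assume that the capture radius $l$ satisfies $\mu_1\le l<\pi\mu_2$ and $\mu_1^2+l^2<1$. We then determine the order of the minimax regret from every initial state. Outside the secondary (swerve) region of the highest speed, it is exactly zero. Inside that region, it is of order $\log\min\{N,k\}$, up to additive constants. The optimal order is attained by adding to the largest observed speed a safety margin of order at most $1/n$ in encounter $n$.

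**Index Terms:** Differential games, deception, pursuit-evasion, regret.

## I. Introduction

In the Homicidal Chauffeur game (HCG), a fast pursuer with a bounded turn rate chases a slow but agile evader [1]–[3]. Mahapatra, Jha, Dorothy and Bopardikar [4] let the evader hide its maximum speed from a pursuer that estimates it by the largest speed seen so far. With two possible speeds, they show that moving slowly does not help in the common tributary region, and they give a numerical example in which it helps elsewhere. Such a ruse works only once, because the estimator does not forget. This paper asks whether a hidden speed is therefore a one-time resource, or whether it can be spent in installments against even the best pursuer.

Concealed capabilities have also been studied in turret defense [5], reach-avoid games [6] and linear-quadratic games [7]. For simple motion, Dorothy *et al.* [8] raise the question of how a pursuer should update its speed estimate against an evader that reacts to the update rule. Patra, Jha and Hota [9] give a Dubins pursuit law that needs no speed estimate, for capture radii larger than the turn radius and without a claim of time optimality. All of these works concern a single engagement.

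Concealment in repeated play is a classical subject [10], and the closest quantitative analogue we know is posted pricing. A seller facing one unknown valuation has regret $\Theta(\log\log N)$ against a truthful buyer [11], but linear regret against a strategic buyer who does not discount [12]. We borrow the regret criterion from that literature. Our evader is strategic and does not discount, yet neither rate applies. We know of no earlier regret bound for the HCG.

We make three contributions, all in the parameter range of Assumption 1, which contains the example of [4]. First, outside the secondary region of a given speed, one strategy is time-optimal for that speed and all lower speeds in the range (Theorem 1). This extends the no-deception result of [4] to the primary region and to arbitrary evader motions. Second, inside the secondary region, every strategy either loses time proportional to $\varepsilon$ or loses a fixed time to an evader that is faster by a small $\varepsilon$ (Theorem 2). Finally, for $N$ encounters from a fixed state and $k$ equally spaced speeds, the minimax regret of deterministic policies is zero outside the secondary region of the highest speed and of order $\log\min\{N,k\}$ inside it, up to additive constants (Theorem 3).

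## II. Preliminaries: The Full Information Game

### A. Problem Formulation

The pursuer $P$ has unit speed and unit minimum turn radius. Let $z=(x,y)$ be the position of the evader $E$ in the frame attached to $P$, whose $y$-axis is $P$'s heading. Let $v$ be $E$'s ground velocity expressed in that frame. Then
$$\dot x=-yu+v_x,\qquad \dot y=xu-1+v_y,\qquad |u|\le1,\quad |v|\le\mu. \tag{1}$$
The capture time $t_f$ is the first time at which $r=|z|\le l$. Initial states have $r>l$, and all speed bounds lie in $[\mu_2,\mu_1]$.

**Assumption 1.** $\mu_2<\mu_1\le l<\pi\mu_2$ and $\mu_1^2+l^2<1$.

In particular $\mu_1<1/\sqrt2$. The example in [4] has $(\mu_2,\mu_1,l)=(0.2,0.3,0.5)$.

A *strategy* $\gamma$ of $P$ is a nonanticipative map from $E$'s measurable ground velocity to a measurable $u$ [13]. Define
$$J_\mu(\gamma,z)=\sup_{|v|\le\mu}t_f,\qquad V_\mu(z)=\inf_\gamma J_\mu(\gamma,z).$$
Both are nondecreasing in $\mu$. For a feedback $g(z)$ of $E$, a *$g$-motion* is a solution of (1) in which $v$ lies in the convex hull of the limit values of $g$ at $z$ [14]. The following facts are standard.

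**Lemma 1.** (a) The infimum defining $V_\mu(z)$ is attained, and $V$ is lower semicontinuous in $(\mu,z)$.

(b) Let $|g|\le\mu$. For every $\gamma$ and $z_0$ there is a $g$-motion from $z_0$ such that
$$J_{\mu'}(\gamma,z_0)\ge t+V_{\mu'}(z(t))$$
for all $\mu'\ge\mu$ and all $t$ before its capture time.

*Proof.* (a) Suppose $(m_j,z_j)\to(\mu,z)$ and $J_{m_j}(\gamma_j,z_j)\to T<\infty$. Feed $\gamma_j$ with $E$'s velocity scaled by $m_j/\mu$, and take the weak\* limit of the responses along a fixed free ultrafilter. The resulting map is nonanticipative. Trajectories converge locally uniformly and the capture set is closed, so this map guarantees capture by time $T$.

(b) Apply $g$ by sample-and-hold. As the step tends to zero, a subsequence of the trajectories $z_j$ converges locally uniformly to a $g$-motion. For $t$ before its capture time and $j$ large, $J_{\mu'}(\gamma,z_0)\ge t+V_{\mu'}(z_j(t))$. Now use (a). $\square$

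### B. Coordinates and Regions of the Game Space

The constructions below follow the classical solution [1]–[3], but we prove the optimality properties that we need. We work in $x\ge0$ and extend all sets and feedbacks by mirror symmetry. Put
$$q(\theta)=(\sin\theta,\cos\theta),\quad \nu=\sqrt{1-\mu^2},\quad \bar\phi=\cos^{-1}\mu,\quad \theta_B=\pi-\bar\phi .$$
Writing $z=rq(\theta)$ with $\theta\in[0,\pi]$, we have
$$\dot r=-\cos\theta+v_r,\qquad \dot\theta=-u+(\sin\theta+v_\theta)/r. \tag{2}$$
The *turning circle* is $p(\tau)=(1-\cos\tau,\sin\tau)$, with center $o=(1,0)$. Let $\rho=|z-o|$, and let $\alpha\in(0,2\pi)$ be the clockwise angle about $o$ from the origin to $z$.

For $\rho\ge1$, write $z=p(\psi)+sq(\psi)$ with $s=\sqrt{\rho^2-1}$ and $\psi\in[0,2\pi)$. The turn-then-straight path to $z$ has length $L=\psi+s\ge r$. The tributary capture time is
$$W_\mu=(L-l)/(1-\mu).$$
Differentiation gives $\nabla L=q(\psi)$, $L_\theta=1-\cos\psi$, and
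$$\dot L=-1+q(\psi)\cdot v+(1-u)(1-\cos\psi). \tag{3}$$

For $\rho>\mu$, put $D=\sqrt{\rho^2-\mu^2}$ and $\beta=\alpha+\cos^{-1}(\mu/\rho)$. Then $z=o+\mu(-\cos\beta,\sin\beta)-Dq(\beta)$. The function
$$\Lambda=\nu+\mu(\beta-\bar\phi)-D$$
satisfies $\nabla\Lambda=q(\beta)$, $\Lambda_\theta=\mu-\cos\beta$, and
$$\dot\Lambda=-\mu+q(\beta)\cdot v+(1-u)(\mu-\cos\beta). \tag{4}$$
If $v=(\mu+e)q(\beta)$, then
$$r\dot r=D(\cos\beta-\mu)+e(\sin\beta-D). \tag{5}$$
We will use three special cases.

- On the turning circle, $L=\alpha$ and $\Lambda=\mu\alpha$.
- On the segment $\theta=\bar\phi$, $r<\nu$, we have $\beta=\bar\phi$ and $\Lambda=r$.
- The set $\beta=2\pi-\bar\phi$ is the ray $\theta=\theta_B$, $r>\nu$. There $\Lambda=l+r_B-r$, where $r_B=2\nu+\mu(2\pi-2\bar\phi)-l>2\nu+2\mu^2\ge2$.

**Definition 1 (Barrier).** The barrier is the arc $\Lambda=l$, $\bar\phi\le\beta\le2\pi-\bar\phi$, that is,
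$$B(\tau)=p(\tau)+(l-\mu\tau)q(\bar\phi+\tau),\qquad 0\le\tau\le2\pi-2\bar\phi .$$

Along it, $\beta=\bar\phi+\tau$ and $D=\nu-l+\mu\tau>0$. Traversed backward, it is a trajectory with $u=1$ and $v=\mu q(\beta)$. By (5), its range therefore increases strictly from $l$ to $r_B$, and we may write it as $\theta=b(r)$.

Since $B'=D(-\cos\beta,\sin\beta)$, the only interior minimum of $x$ is $1-\nu+l-\mu\sin^{-1}\mu>0$. Also, $\mu x+\nu y$ starts positive, increases, and then decreases to zero. Thus $0<b(r)<\theta_B$ for $r<r_B$. The barrier starts inside the turning circle and crosses it only at $p(l/\mu)$, which lies in $y>0$.

**Definition 2 (Equivocal curves).** Let $a(\theta)=-\cos\theta-\mu$. For $\eta\ge0$, the curve $\mathcal E_\eta$ is $r=R_\eta(\theta)$, $\theta\in[\theta_B,\pi]$, where
$$R_\eta'=-\frac{aL_\theta}{1-\mu+aL_r},\qquad R_\eta(\theta_B)=r_B+\eta. \tag{6}$$

The denominator is positive because $0\le a\le1-\mu$ and $|L_r|<1$. Equation (3) with $u=1$, $v=0$ reads $(r-\sin\theta)L_\theta=r(1-L_r\cos\theta)$. Together with $s^2=r^2-2r\sin\theta$, it gives, along the curve,
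$$\frac12\frac{d(s^2)}{d\theta}=\frac{\mu r(1+\cos\theta)}{1-\mu+aL_r}\ge0 .$$
Hence the solution stays in $\rho>1$, exists up to $\theta=\pi$, and is strictly decreasing. Let $\Theta_\eta$ be its inverse, extended by $\pi$ for $r<R_\eta(\pi)$. By (6),
$$\frac{dW_\mu}{dr}=-\frac1a\quad\text{along }\mathcal E_\eta . \tag{7}$$
An evader heading straight at $P$ has $\dot r=a$, so $\mathcal E_0$ is the classical equivocal curve.

**Definition 3 (Secondary region).** $\mathcal S_\mu$ is the open set of states with $l<r<r_B$ and $\theta>b(r)$ that also satisfy $r<R_0(\theta)$ if $\theta\ge\theta_B$.

Its boundary lies in the barrier, $\mathcal E_0$, and the arc $r=l$, $\theta\ge\bar\phi$.

## III. Geometric Analysis of a Single Encounter With Uncertain Speed

### A. A Common Optimal Strategy Outside the Secondary Region

**Theorem 1.** Under Assumption 1, let $z_0\notin\mathcal S_{\bar\mu}$. There is one strategy $\gamma^*$ with
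$$J_\mu(\gamma^*,z_0)=V_\mu(z_0)\quad\text{for all }\mu\in[\mu_2,\bar\mu].$$
Moreover, $(1-\mu)V_\mu(z_0)$ is nondecreasing on this interval.

We need four lemmas. The first two give $P$'s guarantee and the last two give $E$'s. Define
$$F_\mu(z)=\min_{\tau\ge0}\big(|z-p(\tau)|+\mu\tau\big).$$

**Lemma 2.** Let $z\notin\mathcal S_\mu$, $r>l$ and $\theta\le\theta_B$. If $\rho\ge1$, then $\Lambda\le l$. If $\rho<1$, then $F_\mu\le l$.

*Proof.* Let $r_A=|p(l/\mu)|$. By continuity, $b(r)<\sin^{-1}(r/2)$ for $r_A<r\le2$. So the states in question with $\rho\le1$ form the set
$$\mathcal K=\{l<r\le r_A,\ \sin^{-1}(r/2)\le\theta\le b(r)\}.$$
Those on the turning circle have $\alpha\le l/\mu$.

On the connected set $\{\rho\ge1,\ \theta<\theta_B\}$ we have $\bar\phi<\beta<2\pi-\bar\phi$, and so $\Lambda_\theta>0$. Increase $\theta$ at fixed $r$, starting from $z$. We reach the barrier, or the turning circle with $\alpha\le l/\mu$, or the ray $\theta=\theta_B$ with $r\ge r_B$. In each case $\Lambda\le l$ there, which proves the first claim.

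Suppose $F_\mu=l$ at a point with $\rho<1$ and $r>l$. The minimizer $\tau$ is then interior, and the point is $p(\tau)+(l-\mu\tau)q(\tau+\phi)$ with $\cos\phi=\mu$ and $\sin\phi>0$. So it lies on the barrier. Thus $F_\mu\ne l$ on the connected interior of $\mathcal K$. Near $p(\alpha)$ with $\alpha<l/\mu$ we have $F_\mu<l$, so $F_\mu\le l$ on $\mathcal K$. $\square$

We now define $\gamma^*$, using the geometry of speed $\bar\mu$.

1. If initially $\theta>\theta_B$ and $r<r_B$, then until $r=r_B$, use $u=1$, reduced on $\mathcal E_0$ just enough to keep $\theta\ge\Theta_0(r)$.
2. Use $u=1$ until $\theta=0$.
3. Hold $\theta=0$ with $u=v_x/y$.

Stage 1 is the one-dimensional Skorokhod reflection of $\theta-\Theta_0(r)$ at zero, so it has a unique causal solution. In that stage $\dot r\ge a>0$. When $u$ is reduced, $\dot\theta=\Theta_0'\dot r<0$, and (2) gives $u\ge-\mu_1/l\ge-1$. Stage 3 is feasible because $\mu_1\le l$.

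**Lemma 3.** Let $z_0\notin\mathcal S_{\bar\mu}$ and $\mu\le\bar\mu$.

(a) If $\gamma^*$ starts in Stage 2 or 3 and $|z_0-p(\tau)|+\mu\tau\le l$, then $J_\mu(\gamma^*,z_0)\le\tau$.

(b) If $\rho\ge1$, then $J_\mu(\gamma^*,z_0)\le W_\mu(z_0)$.

*Proof.* (a) While $P$ follows $p$, the triangle inequality gives $r(t)\le l+(1-\mu)(\tau-t)$ for $t\le\tau$. This persists in Stage 3, where $\dot r\le-(1-\mu)$.

(b) Here $a$ and $\Lambda$ refer to $\bar\mu$. The state cannot cross $\theta=\pi$, where $\dot\theta<0$. While $\rho\ge1$ we have $\dot L\le-(1-\mu)$. For $u=1$ and in Stage 3 this follows from (3). When $u$ is reduced, (7) and $a\le1-\bar\mu$ give
$$\dot L=-\frac{(1-\bar\mu)\dot r}{a}\le-\frac{(1-\bar\mu)(a+\bar\mu-\mu)}{a}\le-(1-\mu).$$
Since $L\ge r$, the claim follows unless the state touches the turning circle first.

A state that starts in $\theta>\theta_B$ keeps $\rho>1$ until it leaves that sector. It leaves at $r\ge r_B$, where $\Lambda\le l$. Any other initial state has $\Lambda\le l$ by Lemma 2. From then on, (4) gives $\dot\Lambda\le0$ in Stage 2. So a touching point $p(\alpha)$ has $\alpha\le l/\bar\mu$. There $\tau=W_\mu=(\alpha-l)/(1-\mu)$ satisfies $\tau\le\alpha$ and $|p(\alpha)-p(\tau)|\le\alpha-\tau=l-\mu\tau$. Part (a) finishes the proof. $\square$

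Driving straight for time $(r+r_B)/(1-\mu_1)$ brings the range to at least $r_B$. Lemma 3 therefore also shows that $V_{\mu_1}$ is bounded on bounded sets.

**Lemma 4.** Let $z=p(\tau)+d\,q(\tau+\phi)$ with $r>l$, $\tau\in[0,\pi]$ and $d\ge0$.

(a) If $\phi=0$ and $d+\mu\tau\ge l$, then $V_\mu(z)\ge W_\mu(z)$.

(b) If $\phi\in[0,\bar\phi]$ and $d+\mu\tau=l$, then $V_\mu(z)\ge\tau$.

*Proof.* Work in the fixed frame. Let $E(t)=p(\tau)+hq(\tau+\phi)$ with $h=d+\mu t$. Let $P(t)$ be any pursuer path; its heading at time $t$ lies in $[-t,t]$.

Consider first $t\ge\tau$ in case (a). At times $t'\le\tau\le\pi$ we have $q(\tau)\cdot\dot P\le\cos(\tau-t')$. Hence
$$q(\tau)\cdot(E(t)-P(t))\ge d+\mu t-(t-\tau),$$
which exceeds $l$ for $t<W_\mu(z)$.

It remains to exclude capture at $t<\tau$ in both cases. Prepend to $P$'s path an arc of the turning circle of length $\pi-t$. The resulting curve has length $\pi$ and curvature at most one. Projection on its middle tangent shows that its endpoints are at least $2$ apart, a special case of Schur's comparison theorem. Hence $|P(t)-o|\ge1$. The ordinate of $P(t)$ is at least $\sin t$, so its angle about $o$ satisfies $\alpha_P\in[0,t]$. Since $h\sin\phi<1$, we also have $\alpha_E\in[\tau,\tau+\pi/2]$.

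If $\alpha_E-\alpha_P\ge\pi/2$, then $|E-P|\ge|P-o|\ge1>l$. Otherwise $\xi=\tau-t<\pi/2$. The offset of $E(t)$ from the tangent at $p(t)$, toward $o$, is then $1-\cos\xi+h\sin(\phi+\xi)\ge0$. So rotating $P(t)$ about $o$ to the angle $t$, and then moving it inward to $p(t)$, does not increase its distance from $E(t)$. Therefore
$$|E-P|^2\ge h^2+4h\sin\tfrac\xi2\cos\big(\phi+\tfrac\xi2\big)+4\sin^2\tfrac\xi2 .$$
The right side decreases in $\phi$, and for $\phi=0$ it increases in $h$. If $\mu\xi\le l$, it is at least its value at $h=l-\mu\xi$, $\phi=\bar\phi$, which is $|B(\xi)|^2>l^2$. If $\mu\xi>l$, we are in case (a), and $|E-P|\ge2\sin(\xi/2)>\mu\xi>l$. $\square$

**Lemma 5.** If $y<0$, $\rho>1$ and $r>l$, then $V_\mu(z)\ge W_\mu(z)$.

*Proof.* Here $L\ge\alpha>\pi$, so $s+\mu\psi\ge\mu L>l$. If $\psi\le\pi$, Lemma 4(a) applies.

If $\psi>\pi$, let $E$ use $g=\mu q(\psi)$ until $\psi=\pi$. Consider any $g$-motion. As long as $s>0$ and $\psi\ge\pi$, we have $y<0$. Off the $y$-axis, (3) gives $\dot L\ge-(1-\mu)$, and $s\dot s=\mu s-(1-u)y\ge0$.

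At almost every time on the axis, $\dot x=0$ and $\dot y=-1+\mu\cos\psi$. There $s=r$ increases, and
$$\dot L+1-\mu=(1-\cos\psi)\big(1-\mu(1+\cos\psi)\big)\ge0,$$
because $1+\cos\psi=2/(1+r^2)$ and $r>\mu$.

Thus $s$ and $t+W_\mu$ are nondecreasing. Capture cannot occur in this phase, since $\dot r\ge0$ for $\theta\ge\theta_B$, and otherwise $r>2\sin\theta>2\nu>l$. Lemma 1(b) and the case $\psi=\pi$ give the claim. $\square$

*Proof of Theorem 1.* Suppose $\rho\ge1$. If $y<0$, then $\rho>1$ by Lemma 2 and Definition 2, so Lemmas 3(b) and 5 give matching bounds. If $y\ge0$ and $s+\mu\psi\ge l$, Lemmas 3(b) and 4(a) do so. In both cases $V_\mu=W_\mu$.

In the remaining cases $\theta\le\theta_B$ and $F_\mu(z_0)\le l$; for $\rho<1$ this follows from Lemma 2 and $F_\mu\le F_{\bar\mu}$. Take the least $\tau$ with $|z_0-p(\tau)|+\mu\tau\le l$, and write $z_0=p(\tau)+d\,q(\tau+\phi)$ with $d=l-\mu\tau$. Then $0<\tau<\pi$.

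The offset $d\sin\phi$ is positive. This is clear if $\rho<1$. Otherwise $\tau<\psi\le\pi$, and the offset equals $1-\cos(\psi-\tau)+s\sin(\psi-\tau)$. Minimality of $\tau$ gives $\cos\phi\ge\mu$. Lemmas 3(a) and 4(b) now show that $\gamma^*$ is optimal and $V_\mu=\tau$.

For the last claim, let $\mu'<\mu$. If $V_\mu=W_\mu$, use $V_{\mu'}\le W_{\mu'}$. If $V_\mu=\tau$, then $\tau'=\tau(1-\mu)/(1-\mu')$ satisfies the hypothesis of Lemma 3(a) for $\mu'$. $\square$

### B. A Trade-off Inside the Secondary Region

From $\mathcal S_\mu$, the pursuer has to bring the state around the tip of the barrier. Passing the tip with a clearance costs time proportional to the clearance. Passing it too closely lets $E$ run alongside the barrier and slip across with a small increase in speed. The next result shows that no strategy avoids both losses.

**Theorem 2.** Under Assumption 1, there are $\kappa,\sigma,\varepsilon_0>0$, depending only on $(\mu_2,\mu_1,l)$, with the following property. If $z_0\in\mathcal S_\mu$ and $0<\varepsilon\le\min\{\varepsilon_0,\mu_1-\mu\}$, then every strategy $\gamma$ satisfies
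$$J_\mu(\gamma,z_0)\ge V_\mu(z_0)+\kappa\varepsilon\qquad\text{or}\qquad J_{\mu+\varepsilon}(\gamma,z_0)\ge V_\mu(z_0)+\sigma. \tag{8}$$

The proof does not compute $V_\mu$ in $\mathcal S_\mu$. It uses a function of the range alone. Let $U_\eta(r)$ be the value of $W_\mu$ at the point of $\mathcal E_\eta$ with range $r$, extended with slope $-1/(1-\mu)$ for $r<R_\eta(\pi)$. By (7),
$$U_\eta'(r)=-1/a(\Theta_\eta(r)),\qquad 0<r<r_B+\eta. \tag{9}$$
The curves depend smoothly on $\mu$ in a compact interval, so all constants below can be chosen independently of $\mu$.

**Lemma 6.** (a) $V_\mu(z)\le U_0(r)$ on the boundary of $\mathcal S_\mu$.

(b) There is $c_1>0$ such that $U_\eta\ge U_0+c_1\eta$ on $(0,r_B]$ for all small $\eta$.

*Proof.* (a) On $\mathcal E_0$ use Lemma 3(b), and on the capture circle use $V_\mu=0$. For $\tau\le l/\mu$, Lemma 3(a) gives $V_\mu(B(\tau))\le l/\mu=W_\mu(B(l/\mu))$. For larger $\tau$ we have $V_\mu\le W_\mu$. By (3), $W_\mu$ increases along this part of the barrier to $U_0(r_B)$, which is the minimum of $U_0$.

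(b) By Gronwall's inequality, $R_\eta-R_0$ lies between two positive multiples of $\eta$. Since $R_\eta'$ is bounded, $\Theta_\eta-\Theta_0$ is at least a positive multiple of $\eta$ on $[R_\eta(\pi),r_B]$. Between the two curves $L_\theta$ is bounded away from zero, which proves the claim on this interval.

On $[R_0(\pi),R_\eta(\pi)]$, an interval of length $O(\eta)$, equation (9) gives $U_\eta'-U_0'=O(\eta)$. For smaller $r$ the derivatives agree. So only $O(\eta^2)$ is lost. $\square$

Fix a small $\delta>0$ and consider the band
$$\mathcal N=\{\bar\phi\le\beta\le2\pi-\bar\phi,\ |\Lambda-l|<\delta\}.$$
It lies in $0<\theta\le\theta_B$, and near the capture circle it lies in $\theta\le\bar\phi$. For $e\in\{0,\varepsilon\}$, define
$$g_e=\begin{cases}\mu q(\beta)&\text{in }\mathcal N,\ \beta\le\pi,\\ (\mu+e)q(\beta)&\text{in }\mathcal N,\ \beta>\pi,\\ \operatorname{sat}(\cos\theta)\,q(\theta)&\text{elsewhere,}\end{cases}$$
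where $\operatorname{sat}$ clips to $[-\mu,\mu]$. For small $\eta<\delta$, define an outer strip and an enlarged open region by
$$\mathcal O=\{\pi<\beta<2\pi-\bar\phi,\ l-\eta<\Lambda\le l\},$$
$$\mathcal Q=\mathcal S_\mu\cup\mathcal O\cup\{\theta\ge\theta_B,\ l<r<R_\eta(\theta)\}.$$

**Lemma 7.** Until it first leaves $\mathcal Q$, a $g_e$-motion starting in $\mathcal Q$ has the following properties.

(a) $\Phi(t)=t+U_\eta(r)$ is nondecreasing, and $\dot\Phi\ge1$ in $\mathcal O$.

(b) During a stay in $\mathcal O$, $\dot\Lambda\ge e$. Every such stay, other than one in progress at the initial time, begins at $r\ge r_B$.

(c) The motion can leave only through $\mathcal E_\eta$ with $r>l$, or from $\mathcal O$ through its end $\beta=\pi$.

*Proof.* (a) In $\mathcal Q$ we have $r<r_B+\eta$. For $\theta\le\theta_B$, equations (2) and (5) give $\dot r\le0$, so $\dot\Phi\ge1$. For $\theta>\theta_B$ we have $\dot r=a(\theta)\le a(\Theta_\eta(r))$, and (9) gives $\dot\Phi\ge0$.

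(b) In the interior of $\mathcal N$, equation (4) gives $\dot\Lambda\ge0$, and $\dot\Lambda\ge e$ where $\beta>\pi$. So $\mathcal O$ cannot be entered across the barrier. It can be entered only from the ray $\theta=\theta_B$, where $\Lambda\le l$ means $r\ge r_B$.

(c) The same monotonicity excludes an exit across the barrier or across the edge $\Lambda=l-\eta$. Near the arc $r=l$, $\theta>\bar\phi$, we have $\dot r\ge0$, so this arc cannot be reached.

It remains to consider $B(0)$. Near it, join $\Lambda$ on $\theta\le\bar\phi$ with $r$ on $\theta\ge\bar\phi$. Their values and gradients agree on the seam, and $g_e$ is continuous there. The joined function is therefore $C^1$ and nondecreasing along the motion. It exceeds $l$ in $\mathcal Q$ and equals $l$ at $B(0)$, so $B(0)$ cannot be reached. $\square$

*Proof of Theorem 2.* Set
$$\sigma=\tfrac15\min_{\mu\in[\mu_2,\mu_1]}\big(r_B-|B(\pi-\bar\phi)|\big),\qquad \eta=\sigma\varepsilon,\qquad\kappa=c_1\sigma .$$
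Choose $\varepsilon_0\le1$ small enough for Lemmas 6 and 7. The end $\beta=\pi$ of $\mathcal O$ lies in $r\le r_B-4\sigma$, and always $|\dot r|<2$. Fix $\zeta>0$.

*Step 1: reaching the boundary.* We claim that some control with $|v|\le\mu$ reaches, at a time $t_1$ before capture, a state of $\mathcal S_\mu$ with
$$t_1+U_0(r(t_1))\ge V_\mu(z_0)-\zeta. \tag{10}$$
This is clear if some control keeps the state in $\mathcal S_\mu$ until time $V_\mu(z_0)$. Otherwise, consider the strategy that follows $\gamma$ until the exit time $t^*$ and is optimal afterward. It cannot beat the value, so some control has $t^*+V_\mu(z(t^*))>V_\mu(z_0)-\zeta$. By Lemma 6(a) and continuity, (10) holds slightly before $t^*$.

*Step 2: continuing at speed $\mu$.* From time $t_1$, take the $g_0$-motion that Lemma 1(b) provides for the continuation of $\gamma$. By Lemma 6(b),
$$\Phi(t_1)\ge V_\mu(z_0)+\kappa\varepsilon-\zeta.$$
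Stop at the first time $t_2$ at which the motion meets $\mathcal E_\eta$ or $\Phi=\Phi(t_1)+\sigma$. This time is finite because $U_\eta$ is bounded. By Lemma 7, the motion spends at most time $\sigma$ in $\mathcal O$ before then, so it cannot reach the end $\beta=\pi$. If it is in $\mathcal O$ at $t_2$, then $r(t_2)\ge r_B-2\sigma$.

If $z(t_2)\in\mathcal E_\eta$, then Lemma 5 gives $V_\mu(z(t_2))\ge U_\eta(r(t_2))$. Hence
$$J_\mu(\gamma,z_0)\ge\Phi(t_2)\ge V_\mu(z_0)+\kappa\varepsilon-\zeta.$$

*Step 3: using the extra speed.* Otherwise $z(t_2)\in\mathcal Q$ and $\Phi(t_2)\ge V_\mu(z_0)+\sigma-\zeta$. Along any $g_\varepsilon$-motion from $z(t_2)$, each stay in $\mathcal O$ starts at $r\ge r_B-2\sigma$ and lasts at most $\eta/\varepsilon=\sigma$. The end $\beta=\pi$ is again out of reach. So the motion stays in $\mathcal Q$ forever or meets $\mathcal E_\eta$, with $\Phi$ nondecreasing. Lemmas 1(b) and 5 give $V_{\mu+\varepsilon}(z(t_2))\ge U_\eta(r(t_2))$. Therefore
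$$J_{\mu+\varepsilon}(\gamma,z_0)\ge\Phi(t_2)\ge V_\mu(z_0)+\sigma-\zeta .$$

One of the two conclusions holds along a sequence $\zeta\to0$, which proves (8). $\square$

The next consequence extends the strict monotonicity in [4, Theorem 1] from the tributary region to every state.

**Corollary 1.** Under Assumption 1, for each $z_0$ there is $\lambda>0$ such that $V_{\mu'}(z_0)-V_\mu(z_0)\ge\lambda(\mu'-\mu)$ whenever $\mu<\mu'$.

*Proof.* By subdividing, assume $\mu'=\mu+2\varepsilon$ with $\varepsilon\le\min\{\varepsilon_0,\sigma/\kappa\}$. Put $m=\mu+\varepsilon$. If $z_0\in\mathcal S_m$, apply Theorem 2 to an optimal strategy for $\mu'$ to get $V_{\mu'}\ge V_m+\kappa\varepsilon$. Otherwise, Theorem 1 gives $V_m-V_\mu\ge\varepsilon V_{\mu_2}(z_0)$. $\square$

## IV. The Repeated Asymmetric Information Game With a Deceptive Evader

For $k\ge2$, let $\mathcal M_k$ consist of $k$ equally spaced speeds from $\mu_2$ to $\mu_1$, and let $\mathcal M_\infty=[\mu_2,\mu_1]$. The two speeds of [4] correspond to $k=2$.

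**Assumption 2.** The players meet $N$ times. Each encounter starts at the same relative state $z_0$ and ends at capture. $E$ has a fixed speed bound $\mu\in\mathcal M_k$ and may use any controls with $|v|\le\mu$.

**Assumption 3.** $P$ knows $\mathcal M_k$ but not $\mu$. A *policy* of $P$ chooses its strategy for each encounter deterministically from the record of the earlier ones.

Write $V(\mu)=V_\mu(z_0)$, and let $t_f^n$ be the duration of encounter $n$.

**Definition 4 (Minimax regret).**
$$\mathcal R(N,k)=\inf_{\text{policies}}\ \sup_{\mu\in\mathcal M_k}\ \sup_{|v|\le\mu}\Big(\sum_{n=1}^Nt_f^n-NV(\mu)\Big).$$

This is the extra time that $P$ must concede, in the worst case, for not knowing $\mu$. It is nonnegative by the definition of $V$.

**Theorem 3.** Let Assumptions 1–3 hold.

(i) If $z_0\notin\mathcal S_{\mu_1}$, then $\mathcal R(N,k)=0$ for all $N$ and $k$.

(ii) If $z_0\in\mathcal S_{\mu_1}$, there are $c,C>0$, depending only on $(z_0,\mu_2,\mu_1,l)$, such that for all $N\ge1$ and $2\le k\le\infty$,
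$$c\log\min\{N,k\}-C\ \le\ \mathcal R(N,k)\ \le\ C\log\min\{N,k\}+C .$$

Part (i) follows by playing the strategy of Theorem 1 in every encounter. Part (ii) follows from the next two propositions, in which constants have the same dependence.

Let $\hat\mu_n$ be the least element of $\mathcal M_k$ that bounds, almost everywhere, the speeds used in the first $n$ encounters, with $\hat\mu_0=\mu_2$. This is the estimator of [4], carried across encounters. Put
$$\Delta=\sup\{V_{\mu_1}(z):|z|\le|z_0|+2V(\mu_1)\}<\infty,$$
$$m_n=\max\{m\in\mathcal M_k:V(m)\le V(\hat\mu_{n-1})+\Delta/n\}. \tag{11}$$
The maximum exists by Lemma 1(a). In encounter $n$, the *margin policy* plays optimally for speed $m_n$. If $E$ exceeds that speed, the policy switches at once to an optimal strategy for $\mu_1$ for the rest of the encounter. It does not need to know $N$. By Corollary 1, its margin satisfies $m_n-\hat\mu_{n-1}\le\Delta/(\lambda n)$.

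**Proposition 1.** Under Assumptions 1–3, the regret of the margin policy is at most $\Delta\log\min\{N,k\}+O(1)$.

*Proof.* Let $Y_n=\sum_{i\le n}t_f^i-nV(\hat\mu_n)$. Then
$$Y_n-Y_{n-1}=t_f^n-V(\hat\mu_{n-1})-n\big[V(\hat\mu_n)-V(\hat\mu_{n-1})\big].$$
If $E$ does not exceed $m_n$, then $t_f^n\le V(m_n)$. If it does, then $t_f^n\le V(m_n)+\Delta$. In that case, however, $\hat\mu_n>m_n$, and (11) gives $n[V(\hat\mu_n)-V(\hat\mu_{n-1})]>\Delta$. So in both cases
$$Y_n-Y_{n-1}\le V(m_n)-V(\hat\mu_{n-1})\le\Delta/n .$$
For finite $k$, once $n>\Delta(k-1)/(\lambda(\mu_1-\mu_2))$, the margin is smaller than the spacing of $\mathcal M_k$. Then $m_n=\hat\mu_{n-1}$ and the increment is at most zero. Sum over $n$ and use $V(\hat\mu_N)\le V(\mu)$. $\square$

In words, a surprise in encounter $n$ proves that $E$ held back in the earlier ones. The margin is chosen so that the time forgone there pays for the surprise.

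**Proposition 2.** Under Assumptions 1–3, if $z_0\in\mathcal S_{\mu_1}$, then $\mathcal R(N,k)\ge c\log\min\{N,k\}-C$.

*Proof.* In encounter $n$, the evader will impose the choice (8) with $\varepsilon$ of order $1/n$. We do not know that $V$ is Lipschitz in $\mu$, so we first select suitable speeds.

*Step 1: candidate speeds.* By continuity of the boundary curves, $z_0\in\mathcal S_\mu$ for all $\mu$ in an interval $I$ ending at $\mu_1$. The bounded monotone function $V$ is differentiable almost everywhere. Hence there are $H>0$ and a set $G\subset I$ of positive outer measure such that
$$|V(\mu')-V(\mu)|\le H|\mu'-\mu|\quad\text{for all }\mu\in G,\ \mu'\in I .$$
Choose an integer $M\ge\max\{4,\,1+8H/\kappa\}$. Then choose a half-open interval in $I$, of length
$$w\le\min\{\varepsilon_0,\ \sigma/((M^2+4)H)\},$$
that meets $G$ in outer measure $\omega w>0$. Its *cells of level $j$* are its $M^{2j}$ equal half-open parts, of length $w_j=wM^{-2j}$.

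Let $K$ be the largest integer such that $M^{2K}\le N$ and $w_K$ is at least the spacing of $\mathcal M_k$, which is zero for $k=\infty$. Then $K\ge\log\min\{N,k\}/(2\log M)-O(1)$. Since $\mathcal R\ge0$, we may assume $K\ge1$.

Form $X_0$ by taking one element of $\mathcal M_k$ from each cell of level $K$ that meets $G$. Thus $|X_0|\ge\omega M^{2K}$. A cell of level $j\le K$ that meets $X_0$ also meets $G$, so $V$ varies on it by at most $Hw_j$.

*Step 2: the evader's play.* Fix a policy. $E$ keeps a nondecreasing speed $m$, initially $\min X_0$, that bounds all the speeds it has used. After $n$ encounters its *balance* is $\sum_{i\le n}t_f^i-nV(m)$.

In a *plain* encounter, $E$ uses speed at most $m$ and obtains $V(m)$, so the balance does not fall. This lower bound, and those in (8), can be realized up to $2^{-n}$ in encounter $n$. We deduct the total error, at most $1$, at the end.

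Block $j=1,\dots,K$ consists of the encounters $M^{2j-2}<n\le M^{2j}$. All other encounters are plain. Before block $j$, the evader holds a set $X_{j-1}\subset X_0$ inside one cell of level $j-1$, with $m=\min X_{j-1}$. Split this set among the $M^2$ subcells, and call a part *heavy* if it has at least $|X_{j-1}|/(2M^2)$ elements. The heavy parts contain at least half of $X_{j-1}$.

- *Passive block.* If there are at most $M$ heavy parts, let $X_j$ be the largest, so that $|X_j|\ge|X_{j-1}|/(2M)$. Raise $m$ to $\min X_j$ and play plain encounters.
- *Active block.* Otherwise, let $X'$ and $X''$ be the lowest and highest heavy parts, with minima $m'$ and $m''$. Then $\varepsilon=m''-m'$ lies in $[(M-1)w_j,\ w_{j-1}]$. Raise $m$ to $m'$, and in each encounter apply Theorem 2 with $\mu=m'$. As long as the first alternative in (8) holds, collect $V(m')+\kappa\varepsilon$. If it holds throughout the block, set $X_j=X'$. At its first failure, collect $V(m')+\sigma$ using speed at most $m''$, set $m=m''$ and $X_j=X''$, and finish the block with plain encounters.

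*Step 3: the balance.* Raising $m$ at the start of a block costs at most $M^{2j-2}Hw_{j-1}=Hw$. After that, an active block without a failure gains at least
$$\tfrac12M^{2j}\,\kappa(M-1)w_j\ge4Hw .$$
An active block with a failure gains at least
$$\sigma-M^{2j}Hw_{j-1}=\sigma-M^2Hw\ge4Hw .$$

Let $K_1$ be the number of active blocks. The set $X_K$ has one element, so
$$1\ge\omega M^{2K}(2M)^{-K}M^{-K_1}\ge\omega M^{K/2-K_1}.$$
Hence $K_1\ge K/2+\log_M\omega$, and the final balance is at least
$$Hw(4K_1-K)-1\ge Hw(K+4\log_M\omega)-1 .$$

The policy is deterministic, so this construction fixes a final speed $m\in\mathcal M_k$ and a sequence of controls bounded by it. Taking $\mu=m$ in Definition 4 proves the proposition, and with it Theorem 3. $\square$

**Remark 1.** For fixed finite $k$, and in particular for the two speeds of [4], the regret stays bounded as $N$ grows. For $k=\infty$ it is unbounded on all of $\mathcal S_{\mu_1}$. This includes $\mathcal S_{\mu_1}\cap\mathcal S_{\mu_2}$, so the effect is not confined to the region between the two barriers identified in [4].

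**Remark 2.** The margin in (11) cannot be dropped. Let $k=\infty$ and $z_0\in\mathcal S_{\mu_1}$, and suppose that $P$'s strategy in each encounter $n$ is optimal for $\hat\mu_{n-1}$. The evader first displays a speed in the interior of $I$ at which $V$ is continuous. From then on, the first alternative in (8) fails for every $\varepsilon$. Tiny increases in speed therefore gain nearly $\sigma$ in every encounter, and the regret is linear in $N$.

## V. Conclusion and Future Directions

We asked how much a hidden speed is worth when the pursuer remembers. Under Assumption 1, for a fixed initial state and deterministic policies, the answer depends on whether that state lies in the secondary region of the highest speed. Outside it, the secret is worth nothing. Inside it, the worst-case value has order $\log\min\{N,k\}$, up to additive constants. The evader attains this order by disclosing its speed in geometrically shrinking installments, and the pursuer enforces it with a decaying margin.

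The leading constant remains open, as do the other parameter regimes of the HCG. Our lower bound chooses the speed to suit the policy, so it also leaves open whether a randomized pursuer can achieve a smaller order of expected regret.
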